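\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{times}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The cost of dependent sampling for finite populations with bounded outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AL} proved a lower bound $D_\pi$ on the worst-case risk of any design-unbiased estimator of a total of bounded outcomes, and showed that it can be attained exactly when the inclusion indicators are pairwise independent. We ask how much dependence costs. For every design and every unbiased estimator, linear or not, we show that the worst-case risk is at least $D_\pi+B/45$, where $B$ is the squared $L^2$ distance from the scaled inclusion indicators to the nearest uncorrelated family. For designs that resemble independent sampling through fourth moments, we determine the order of the cost. Under weak dependence we also find its exact leading term, uniformly in the population size. This term is quadratic in the inclusion correlations, whereas the midpoint-differenced Horvitz--Thompson estimator pays a cost of first order. Finally, we classify the designs under which that estimator is minimax for all bounds: they draw at most one cluster from each stratum, with no correlation across strata.
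\end{abstract}

\section{Introduction}

Let $y_1,\dots,y_N$ be unknown numbers lying in known intervals $[a_i,b_i]$. A sample $S$ is drawn from a known design, and the total $T(y)=\sum_i y_i$ is to be estimated without bias from the sampled values. An estimator is judged by its largest mean squared error over the populations that respect the bounds.

\citet{Gabler} found a minimax strategy for this problem among linear estimators. \citet{AL} removed the linearity restriction. Their lower bound $D_\pi$, a minimax counterpart of the bound of \citet{GJ}, depends on the design only through the first-order inclusion probabilities. They showed that it is attainable precisely under pairwise independence, and that a Horvitz--Thompson estimator differenced at the interval midpoints then attains it. Most designs in use are not pairwise independent. Their argument shows that such designs lose something, but it analyzes a case of equality and does not measure the loss.

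Several results bear on the size of this loss. \citet{KA} show that Horvitz--Thompson estimation retains the optimal rate under bounded positive dependence. For an arbitrary design, \citet{CVV} compute a linear estimator within a constant factor of the best linear one. Guarantees of this kind concern the whole risk, and do not determine its excess over $D_\pi$. The closest work is that of \citet{Hull}, on treatment effects with bias permitted. He bounds the risk of affine estimators in terms of the rank of the second-moment matrix of the assignments, and treats arbitrary estimators under balanced complete randomization and paired randomization.

We are not aware of a quantitative bound on the excess that covers all designs and all unbiased estimators. We prove three main results. Theorem~\ref{thm:lower} gives such a bound, with an absolute constant. Theorem~\ref{thm:cost} shows that it has the right order for a class of regular designs, and identifies the exact leading term when dependence is weak. Theorem~\ref{thm:HT} describes the designs under which the midpoint-differenced estimator remains minimax. We also show that a nearly minimax design can share almost none of its sample with any exactly minimax design.

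\section{Setup and notation}

Write $\Theta=\prod_i[a_i,b_i]$, $m_i=(a_i+b_i)/2$, and $r_i=(b_i-a_i)/2>0$. We parametrize $\Theta$ by $y_i=m_i+r_ix_i$ with $x\in[-1,1]^N$. A design $p$ is the law of a random subset $S$ of $\{1,\dots,N\}$. Let $I_i$ indicate the event $i\in S$, and put
\[
 \pi_i=\E_p[I_i]>0,\qquad \Delta_{ij}=\Cov_p(I_i,I_j),\qquad \pi_{\min}=\min_i\pi_i .
\]
An estimator $\delta$ is a measurable function of $S$ and $(y_i)_{i\in S}$. It is unbiased if its mean is $T(y)$ at every $y\in\Theta$, and its risk is $R(\delta,p;y)=\E_p[(\delta-T(y))^2]$.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm of random variables, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Set
\[
 u_i=r_i\left(\frac{I_i}{\pi_i}-1\right),\qquad
 G_{ij}=\langle u_i,u_j\rangle,\qquad
 v_i=G_{ii}=r_i^2\,\frac{1-\pi_i}{\pi_i},\qquad
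 D_\pi=\sum_{i=1}^N v_i .
\]
The midpoint-differenced estimator $\widehat T=\sum_i m_i+\sum_{i\in S}(y_i-m_i)/\pi_i$ has error $\sum_i x_iu_i$. Its risk is convex in $x$, so
\begin{equation}\label{e:HT}
 \sup_{y\in\Theta}R(\widehat T,p;y)=D_\pi+\max_{\varepsilon\in\{-1,1\}^N}\sum_{i\ne j}G_{ij}\varepsilon_i\varepsilon_j .
\end{equation}
We define the \emph{cost of dependence} as
\[
 \Gamma(p)=\inf_{\delta\text{ unbiased}}\ \sup_{y\in\Theta}R(\delta,p;y)-D_\pi .
\]

Whenever correlations appear, we assume that all $\pi_i<1$. We then write $X_i=u_i/\sqrt{v_i}$ for the standardized indicators, $\rho_{ij}=\langle X_i,X_j\rangle$, and $C=(\rho_{ij})$.

\section{Main results}

Proofs of the results in this section appear in Section~\ref{s:proofs}. We measure the dependence in a design by
\[
 B(p)=\inf_\zeta\ \sum_{i=1}^N\E\big[(u_i-\zeta_i)^2\big],
\]
where $\zeta_1,\dots,\zeta_N$ range over pairwise uncorrelated random variables on any probability space carrying $S$. It vanishes exactly for pairwise independent designs.

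\begin{theorem}\label{thm:lower}
For every design $p$ and every unbiased estimator $\delta$,
\[
 \sup_{y\in\Theta}R(\delta,p;y)\ge D_\pi+\frac{B(p)}{45}.
\]
Moreover, $B(p)$ satisfies the following bounds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sum_{i\in S}c_i$ is almost surely constant for $k$ linearly independent vectors $c\in\R^N$, then $B(p)$ is at least the sum of the $k$ smallest $v_i$.
\item We have $B(p)\ge (2\|C\|)^{-1}\sum_{i<j}\min(v_i,v_j)\,\rho_{ij}^2$.
\end{enumerate}
\end{theorem}

Part (i) applies to fixed sample sizes, fixed stratum sizes, and exactly balanced samples in the sense of \citet{DT}. When the $v_i$ are equal, each constraint costs a fixed fraction of one unit's contribution to $D_\pi$, whichever unbiased estimator is used.

Our second theorem gives matching upper bounds. Let $\Var_0$ denote variance under independent sampling with the same $\pi_i$. For $\kappa\ge1$, call $p$ \emph{$\kappa$-regular} if
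\[
 \kappa^{-1}\Var_0(f)\le\Var_p(f)\le\kappa\Var_0(f)
\]
for every polynomial $f$ of degree at most two in $I_1,\dots,I_N$. This is a condition on inclusion probabilities of order at most four. Define
\[
 Q(p)=\sum_{i<j}\frac{v_iv_j}{\pi_iv_j+\pi_jv_i}\,\rho_{ij}^2 .
\]

\begin{theorem}\label{thm:cost}
Let $p$ be $\kappa$-regular.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all bounds,
\[
 \frac{\pi_{\min}}{90\kappa}\,Q(p)\le\frac{B(p)}{45}\le\Gamma(p)\le4\kappa^6\,Q(p).
\]
\item For each $\tau\in(0,1/2]$ there are constants $\kappa_\tau>1$ and $c_\tau<\infty$, independent of $N$, with the following property. If $\tau\le\pi_i\le1-\tau$ and $r_i\ge\tau\max_jr_j$ for all $i$, and $\kappa\le\kappa_\tau$, then
\[
 |\Gamma(p)-Q(p)|\le c_\tau(\kappa-1)\,Q(p).
\]
\end{enumerate}
Both upper bounds on $\Gamma(p)$ are achieved by estimators linear in $y-m$.
\end{theorem}

The excess in \eqref{e:HT} is homogeneous of degree one in the correlations, while $Q(p)$ is of degree two. This suggests that $\widehat T$ is rarely minimax under dependence. The third theorem lists the exceptions.

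\begin{theorem}\label{thm:HT}
For a design $p$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every choice of bounds, $\widehat T$ is minimax among unbiased estimators.
\item The units can be partitioned into strata, and each stratum into clusters, so that almost surely the sample is a union of clusters with at most one from each stratum, and $\Delta_{ij}=0$ whenever $i$ and $j$ lie in different strata.
\end{enumerate}
If \textup{(ii)} fails and the graph joining the pairs with $\Delta_{ij}\neq0$ is connected, then $\widehat T$ fails to be minimax for Lebesgue-almost every $(r_1,\dots,r_N)$.
\end{theorem}

Singleton strata give the pairwise independent designs of \citet{AL}. A single stratum gives the unicluster designs, which arose in the theory of best linear unbiased estimation \citep{Hege,Hanurav}. The last assertion applies, for example, to simple random sampling of any size from $2$ to $N-1$.

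Two further propositions clarify the scope of these theorems. The first shows that regular designs realize every correlation matrix in a neighborhood of the identity whose radius does not depend on $N$. By Theorem~\ref{thm:cost}(i), in this neighborhood no lower bound on $\Gamma(p)$ based on first- and second-order inclusion probabilities can improve on Theorem~\ref{thm:lower} by more than a factor depending on $\tau$ and $\kappa$.

\begin{proposition}\label{p:exist}
For $\tau\in(0,1/2]$ and $\kappa>1$ there is $\eta>0$ such that the following holds for all $N$. If $\pi\in[\tau,1-\tau]^N$, and $C$ is symmetric with unit diagonal and $\|C-\Id\|\le\eta$, then some $\kappa$-regular design has inclusion probabilities $\pi$ and correlation matrix $C$.
\end{proposition}

The second shows that the variables $\zeta_i$ in the definition of $B(p)$ cannot be required to come from a sampling design.

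\begin{proposition}\label{p:far}
For every prime power $q$ there is a design of fixed size $n=q+1$, with equal inclusion probabilities, such that for equal radii
\[
 \sup_{y\in\Theta}R(\widehat T,p;y)\le(1+1/q)\,D_\pi,
\]
while $\E|S\cap S'|\le1+\sqrt{2n}$ for every coupling of $S$ with a pairwise independent sample $S'$ having the same inclusion probabilities.
\end{proposition}

\section{Discussion}

The characterization of \citet{AL} is stable in mean square. If some unbiased estimator has worst-case risk $(1+\gamma)D_\pi$, then $B(p)\le45\gamma D_\pi$. By Proposition~\ref{p:far}, it is not stable at the level of samples. Nor does near attainment of $D_\pi$ by some estimator imply near attainment by $\widehat T$. In Proposition~\ref{p:exist}, take $\pi_i=1/2$, $r_i=1$, and $\rho_{ij}=\eta/N$. Then $D_\pi=N$ and $\widehat T$ pays an excess of $\eta(N-1)$, while $\Gamma(p)$ stays bounded.

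The estimator behind Theorem~\ref{thm:cost}(ii) adjusts the weight of each sampled unit according to which other units were drawn, so that the weights are exactly uncorrelated although the indicators are not. The weights of priority sampling \citep{DLT} have the same property. The quantity $Q(p)$ is the variance added by this adjustment, and the lower bound shows that nonlinear estimators save none of it to leading order.

Regularity cannot simply be dropped from the upper bounds. Let $r_i=1$ and $N\ge8$. Take the empty sample with probability $2/N$, a census with probability $2/N$, and otherwise sample independently at rate $1/2$. Then $\rho_{ij}=4/N$, the spectrum of $C$ lies in $[1/2,5]$, and $Q(p)<8$. However, the empty sample alone forces a risk of $2N$ at one of the vertices $x=\pm(1,\dots,1)$, so $\Gamma(p)\ge N$.

Fixed-size designs are not regular, but Theorem~\ref{thm:lower}(i) also has the right order. Consider simple random sampling from $M\ge2$ units with all $v_i=v>0$. The worst-case risk of $\widehat T$ is $vM^2/(M-1)$ for even $M$ and $v(M+1)$ for odd $M$. With $k$ independently sampled strata of this kind, $kv/45\le\Gamma(p)\le2kv$. The odd case shows that the best constant in Theorem~\ref{thm:lower} lies between $1/45$ and $1$. We have not determined it.

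\section{Proofs}\label{s:proofs}

We use two standard tools. The first is Schur's pair of inequalities for the entrywise product \citep[Section~5.5]{HJ}: we have $\|A\circ M\|\le\|A\|\|M\|$, and $\|A\circ M\|\le\|A\|\max_iM_{ii}$ when $M$ is positive semidefinite. The Taylor coefficients of $\arcsin$ are the absolute values of those of $\arsinh$, so
\begin{equation}\label{e:arsinh}
 \big\|(\arsinh A_{ij})_{i,j}\big\|\le\arcsin\|A\|\qquad\text{if }\|A\|<1.
\end{equation}
Inverting a Gaussian correlation formula entrywise in this way is an idea of \citet{Krivine}.

The second is the Gaussian covariance identity \citep{HPS}. Let $g,g'$ be independent $N(0,\Sigma)$ vectors, let $t$ be independent and uniform on $[0,1]$, and put $\tilde g=tg+\sqrt{1-t^2}\,g'$. For smooth $\phi,\psi$ with bounded derivatives,
\begin{equation}\label{e:gauss}
 \Cov(\phi(g),\psi(g))=\sum_{i,j}\Sigma_{ij}\,\E\big[\partial_j\phi(g)\,\partial_i\psi(\tilde g)\big].
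\end{equation}
It implies the Poincar\'e inequality $\Var\phi(g)\le\|\Sigma\|\,\E|\nabla\phi(g)|^2$. We also note that if $\Sigma$ has constant diagonal $\sigma^2$, then
\begin{equation}\label{e:sin}
 \E[\sin g_i\sin g_j]=e^{-\sigma^2}\sinh\Sigma_{ij}.
\end{equation}

For a function $\ell$ of the sample, define
\[
 P_i\ell=I_i\big(\ell-\E_p[\ell\mid I_i=1]\big).
\]
This is the orthogonal projection in $L^2(p)$ onto the functions that have mean zero and vanish when $i\notin S$. Note that $P_iu_i=0$.

The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:cost} both come from the next proposition. Its prior maps a Gaussian vector into the cube and then rounds the coordinates independently, as is done for quadratic programs by \citet{CW}. We choose the sine map because its squared derivative equals the variance of the rounding.

\begin{proposition}\label{p:prior}
For every design $p$ and every symmetric matrix $H$ with zero diagonal,
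\[
 \Gamma(p)\ge e^{-\|H\|}\sum_{i\ne j}G_{ij}\sinh H_{ij}
 -\max_{\xi\in[-1,1]^N}\sum_{j=1}^N\Big\|P_j\sum_{i=1}^NH_{ij}\xi_iu_i\Big\|_2^2 .
\]
\end{proposition}

\begin{proof}
Let $\delta$ be unbiased, with finite worst-case risk $D_\pi+\gamma$. For $\varepsilon\in\{-1,1\}^N$, let $W(\varepsilon)\in L^2(p)$ be the value of $\delta-\widehat T$ at the vertex $x=\varepsilon$. Extend $W$ to $[-1,1]^N$ as a multilinear polynomial, and put $W_j=\partial_jW$. By unbiasedness, $W(x)$ and $W_j(x)$ have mean zero under $p$. When $j\notin S$, the value of $W$ does not depend on $x_j$. Hence
\begin{equation}\label{e:W}
 P_jW_j(x)=W_j(x),\qquad\langle W_j(x),u_j\rangle=0.
\end{equation}

The multilinear function $\mathcal E(x)=\sum_ix_iu_i+W(x)$ equals the error of $\delta$ at the vertices. Fix $x$, and draw independent signs $\varepsilon_j$ with means $x_j$. The products $\prod_{j\in J}(\varepsilon_j-x_j)$ are orthogonal. Expanding $\mathcal E(\varepsilon)$ about $x$ and keeping the terms with $|J|\le1$ gives
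\[
 D_\pi+\gamma\ge\E_\varepsilon\|\mathcal E(\varepsilon)\|_2^2
 \ge\|\mathcal E(x)\|_2^2+\sum_j(1-x_j^2)\|u_j+W_j(x)\|_2^2 .
\]
We expand the squares, use \eqref{e:W}, and discard $\|W(x)\|_2^2$ to obtain
\begin{equation}\label{e:product}
 \gamma\ge\sum_{i\ne j}G_{ij}x_ix_j+2\sum_ix_i\langle W(x),u_i\rangle+\sum_j(1-x_j^2)\|W_j(x)\|_2^2 .
\end{equation}

Now let $x_i=\sin g_i$, where $g\sim N(0,\Sigma)$ and $\Sigma=\|H\|\Id+H$. By \eqref{e:sin}, the mean of the first sum in \eqref{e:product} is the first term in the proposition. Put $V_j=\cos(g_j)W_j(x)$ and $\xi_i=\cos\tilde g_i$. The last sum in \eqref{e:product} is $\sum_j\|V_j\|_2^2$. Since $\E[x_i]=0$, applying \eqref{e:gauss} with $\phi(g)=\langle W(x),u_i\rangle$ and $\psi(g)=\sin g_i$ gives
\[
 \E\sum_ix_i\langle W(x),u_i\rangle
 =\E\sum_{i,j}\Sigma_{ij}\,\xi_i\langle V_j,u_i\rangle
 =\E\sum_j\Big\langle V_j,\ P_j\sum_iH_{ij}\xi_iu_i\Big\rangle .
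\]
In the last step, \eqref{e:W} removes the terms with $i=j$ and allows us to insert $P_j$. The result follows from the inequality $2\langle V,Z\rangle+\|V\|_2^2\ge-\|Z\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first construct an uncorrelated family near $(u_i)$. Fix $\eta>0$, and form $\tilde u_i$ by adding to the $u_i$ independent $N(0,\eta^2)$ variables that are independent of $S$. The $\tilde u_i$ are centered and linearly independent, and their Gram matrix $\tilde G$ agrees with $G$ off the diagonal. Choose an orthonormal basis $(f_i)$ of their span that maximizes $\sum_i\langle\tilde u_i,f_i\rangle^2$, with signs such that $\alpha_i=\langle\tilde u_i,f_i\rangle\ge0$. This extremal problem and the optimality condition below are familiar from quantum hypothesis testing \citep{Belavkin}.

Set $\Lambda_{ij}=\alpha_i\langle\tilde u_i,f_j\rangle$. By Cauchy--Schwarz and maximality, $\sum_i\alpha_i\langle\tilde u_i,f_i'\rangle\le\sum_i\alpha_i^2$ for every orthonormal basis $(f_i')$. That is, $\tr(\Lambda O)\le\tr\Lambda$ for every orthogonal matrix $O$. The singular value decomposition then shows that $\Lambda$ is symmetric and positive semidefinite.

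Every $\alpha_j$ is positive. Indeed, suppose $\alpha_j=0$, and pick $i$ with $\langle\tilde u_i,f_j\rangle\ne0$. Symmetry of $\Lambda$ forces $\alpha_i=0$, and then exchanging $f_i$ and $f_j$ increases the objective, a contradiction.

Let $A=\diag(\alpha_i^2)$ and $L=A^{-1/2}\Lambda A^{-1/2}-\Id$. Then $L$ is symmetric, has zero diagonal, and satisfies $L\succeq-\Id$. Further,
\[
 \tilde u_i=\alpha_if_i+z_i,\qquad z_i=\sum_jL_{ij}\alpha_jf_j,\qquad \tilde G=(\Id+L)A(\Id+L).
\]
Put $\beta=\sum_i\|z_i\|_2^2=\tr(AL^2)$. The variables $\alpha_if_i$ are uncorrelated, so
\begin{equation}\label{e:beta}
 \sqrt{B(p)}\le\sqrt\beta+\eta\sqrt N .
\end{equation}

Next we choose the matrix for Proposition~\ref{p:prior}. Obtain $F$ from $L$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,1)$. Since $\lambda\ge-1$, comparing eigenvalues gives
\[
 \|F\|\le1,\qquad F\preceq L,\qquad F^2\preceq L^2,\qquad F(2L+L^2)\succeq L^2 .
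\]
In particular $F_{ii}\le0$. We have $\tilde G-A=LA+AL+LAL$, and the diagonal entries of this matrix are $\|z_i\|_2^2$. As $F$ commutes with $L$,
\begin{equation}\label{e:gain}
 \sum_{i\ne j}G_{ij}F_{ij}=\tr\big(AF(2L+L^2)\big)-\sum_iF_{ii}\|z_i\|_2^2\ge\beta,
 \qquad
 \sum_{i,j}\alpha_i^2F_{ij}^2=\tr(AF^2)\le\beta .
\end{equation}
Let $H_{ij}=\arsinh(F_{ij}/20)$ for $i\ne j$, and $H_{ii}=0$. Deleting the diagonal of $F$ leaves a matrix of norm at most $2$, so \eqref{e:arsinh} gives $\|H\|\le\arcsin(0.1)<0.1002$. Also $|H_{ij}|\le|F_{ij}|/20$.

Fix $\xi\in[-1,1]^N$. Removing $P_j$ and then replacing $u_i$ by $\tilde u_i=\alpha_if_i+z_i$ can only increase the norms below. The triangle inequality and \eqref{e:gain} therefore give
\[
 \Big(\sum_j\Big\|P_j\sum_iH_{ij}\xi_iu_i\Big\|_2^2\Big)^{1/2}
 \le\Big(\sum_{i,j}\alpha_i^2H_{ij}^2\Big)^{1/2}+\|H\|\Big(\sum_i\|z_i\|_2^2\Big)^{1/2}
 \le0.1502\sqrt\beta .
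\]
By Proposition~\ref{p:prior} and \eqref{e:gain},
\[
 \Gamma(p)\ge\Big(\frac{e^{-0.1002}}{20}-0.1502^2\Big)\beta\ge0.0226\,\beta\ge\frac\beta{45}.
\]
Combining this with \eqref{e:beta} and letting $\eta\to0$ proves the main inequality.

It remains to bound $B(p)$. Center each $\zeta_i$, write it as a multiple of a unit vector, and optimize the multiple. This gives
\begin{equation}\label{e:B}
 B(p)=\inf_f\sum_i\big(v_i-\langle u_i,f_i\rangle^2\big),
\end{equation}
where $(f_i)$ now ranges over centered orthonormal families on extensions of the probability space. Fix such a family.

In case (i), the $u_i$ span a space of dimension at most $N-k$. Let $\theta_i$ be the squared norm of the projection of $f_i$ onto this space. Then $0\le\theta_i\le1$, $\sum_i\theta_i\le N-k$, and $\langle u_i,f_i\rangle^2\le v_i\theta_i$. So the sum in \eqref{e:B} is at least $\sum_iv_i(1-\theta_i)$, which is at least the sum of the $k$ smallest $v_i$.

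For (ii), put $Z_i=X_i-\langle X_i,f_i\rangle f_i$, so that the sum in \eqref{e:B} is $\beta'=\sum_iv_i\|Z_i\|_2^2$. For $i\neq j$,
\[
 \rho_{ij}=\langle Z_i,X_j\rangle+\langle X_i,f_i\rangle\langle f_i,Z_j\rangle .
\]
We have $\sum_{i,j}v_i\langle Z_i,X_j\rangle^2\le\|C\|\beta'$ and $\sum_{i,j}v_j\langle f_i,Z_j\rangle^2\le\beta'$. Since $\|C\|\ge1$,
\[
 2\sum_{i<j}\min(v_i,v_j)\rho_{ij}^2\le\big(1+\|C\|^{1/2}\big)^2\beta'\le4\|C\|\beta' .\qedhere
\]
\end{proof}

The upper bounds in the second theorem use estimators of the form $\widehat T+\sum_ix_iw_i$, where $w_i$ is in the range of $P_i$. Such an estimator is unbiased and depends only on the observed outcomes.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Put $t_i=v_i/\pi_i$ and $\omega_{ij}=\pi_iv_j+\pi_jv_i=\pi_i\pi_j(t_i+t_j)$. Then
\[
 Q(p)=\sum_{i<j}\frac{t_it_j}{t_i+t_j}\,\rho_{ij}^2=\sum_{i<j}\frac{G_{ij}^2}{\omega_{ij}} .
\]
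If $\ell$ is a linear combination of the $X_j$ with $j\ne i$, and $\mu=\E_p[\ell\mid I_i=1]$, then $P_i\ell=I_i(\ell-\mu)$ is a quadratic polynomial in the indicators. Conditioning on $I_i$ shows that
\begin{equation}\label{e:var0}
 \Var_0(P_i\ell)=\pi_i\Var_0(\ell)+\pi_i(1-\pi_i)\mu^2 .
\end{equation}

\emph{Part (i).} Regularity places the spectrum of $C$ in $[1/\kappa,\kappa]$. Since $t_it_j/(t_i+t_j)\le\min(v_i,v_j)/\pi_{\min}$, the first two inequalities follow from Theorem~\ref{thm:lower}.

For the third, order the units so that $t_1\ge\dots\ge t_N$. Let $Y_i$ be the residual from the regression of $X_i$ on $X_1,\dots,X_{i-1}$, and let $\sigma_i^2=\|Y_i\|_2^2$. The $Y_i$ are orthogonal, and the spectral bounds give $\sigma_i^2\ge1/\kappa$ and $1-\sigma_i^2\le\kappa\sum_{j<i}\rho_{ij}^2$. Thus $h_i=Y_i/\sigma_i^2-X_i$ satisfies
\[
 \langle h_i,X_i\rangle=0,\qquad\|h_i\|_2^2=\sigma_i^{-2}-1\le\kappa^2\sum_{j<i}\rho_{ij}^2 .
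\]
By \eqref{e:var0} and regularity, the matrix $(\langle P_iX_j,X_l\rangle)_{j,l\ne i}$ has all eigenvalues at least $\pi_i/\kappa$. We can therefore choose $w_i=P_i\sum_{j\ne i}c_{ij}X_j$ with $\langle w_i,X_l\rangle=\langle h_i,X_l\rangle$ for all $l\ne i$, and
\[
 \sum_jc_{ij}^2\le\frac{\kappa^2}{\pi_i^2}\sum_l\langle h_i,X_l\rangle^2\le\frac{\kappa^3}{\pi_i^2}\|h_i\|_2^2 .
\]
Both $w_i$ and $h_i$ are centered and orthogonal to $X_i$. So $w_i-h_i$ is orthogonal to every affine function of the indicators.

The estimator $\widehat T+\sum_ix_i\sqrt{v_i}\,w_i$ has error
\[
 \sum_ix_i\sqrt{v_i}\,\frac{Y_i}{\sigma_i^2}+\sum_ix_i\sqrt{v_i}\,(w_i-h_i),
\]
and the two sums are orthogonal. The first has squared norm at most $D_\pi+\sum_iv_i\|h_i\|_2^2$. The second differs by an affine function from
\[
 f=\sum_{i\ne j}x_i\sqrt{v_i\pi_i(1-\pi_i)}\;c_{ij}X_iX_j .
\]
Being orthogonal to the affine functions, it has squared norm at most
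\[
 \Var_p(f)\le2\kappa\sum_iv_i\pi_i(1-\pi_i)\sum_jc_{ij}^2\le2\kappa^4\sum_iv_i\frac{1-\pi_i}{\pi_i}\|h_i\|_2^2 .
\]
Adding the two bounds gives
\[
 \Gamma(p)\le2\kappa^4\sum_it_i\|h_i\|_2^2\le2\kappa^6\sum_{j<i}t_i\rho_{ij}^2\le4\kappa^6Q(p).
\]

\emph{Part (ii).} Rescale so that $\max_ir_i=1$, and write $\eta=\kappa-1$. Implied constants depend only on $\tau$. The numbers $v_i$ and $\omega_{ij}$ are bounded above and below by positive constants of this kind.

Let $\mathcal P$ be the space of polynomials of degree at most two in the indicators, modulo constants, with inner product $\Cov_0$. By regularity, $\Cov_p(f,f')=\Cov_0(f,(\Id+K)f')$ for a self-adjoint operator $K$ with $\|K\|\le\eta$. In \eqref{e:var0} we have $\mu=\Cov_p(I_i,\ell)/\pi_i$ and $\Cov_0(I_i,\ell)=0$, so $\mu^2=O(\eta^2)\Var_0(\ell)$. Consequently,
\begin{equation}\label{e:Pi}
 \Big\|P_i\sum_{j\ne i}c_ju_j\Big\|_2^2=(1+O(\eta))\,\pi_i\sum_{j\ne i}c_j^2v_j .
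\end{equation}

For a symmetric matrix $M$, let $\mathcal S(M)$ have zero diagonal and off-diagonal entries $M_{ij}/\omega_{ij}$. The matrix $(1/\omega_{ij})$ is positive semidefinite, because $1/(t_i+t_j)=\int_0^\infty e^{-\lambda t_i}e^{-\lambda t_j}\,d\lambda$. By Schur's inequality, $\|\mathcal S(M)\|=O(\|M\|)$. The same bound in the Frobenius norm is immediate.

Set $H^0=\mathcal S(G)$. Since $\|G-\diag(v_i)\|=O(\eta)$, we have $\|H^0\|=O(\eta)$. Also $G_{ij}\sinh H^0_{ij}\ge G_{ij}^2/\omega_{ij}$ for $i\ne j$, and
\[
 \sum_{i,j}\pi_jv_i(H^0_{ij})^2=\sum_{i<j}\omega_{ij}(H^0_{ij})^2=Q(p).
\]
Proposition~\ref{p:prior} and \eqref{e:Pi} now give
\[
 \Gamma(p)\ge2e^{-O(\eta)}Q(p)-(1+O(\eta))Q(p)=(1-O(\eta))Q(p).
\]

For the upper bound, let $H$ be symmetric with zero diagonal, and set $w_i=P_i\sum_jH_{ij}u_j$. We will choose $H$ so that the variables $u_i-w_i$ are uncorrelated. Define linear maps $U,Z_H\colon\R^N\to\mathcal P$ by $Ux=\sum_ix_iu_i$ and $Z_Hx=\sum_ix_iw_i$. With $\mu_i=\E_p[\sum_jH_{ij}u_j\mid I_i=1]$,
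\[
 Z_Hx=\sum_j\Big(\sum_i\pi_ix_iH_{ij}\Big)u_j+\sum_{i\ne j}x_iH_{ij}(I_i-\pi_i)u_j-\sum_ix_i\mu_iI_i .
\]
Each row of $H$ has Euclidean norm at most $\|H\|$, so each of the three sums has $\Var_0$ equal to $O(\|H\|^2|x|^2)$. Thus $\|Z_H\|=O(\|H\|)$. By \eqref{e:Pi} and regularity, $\|Z_H\|_F=O(\|H\|_F)$.

The covariance matrix of the $u_i-w_i$ under $p$ is $(U-Z_H)^*(\Id+K)(U-Z_H)$. For $i\ne j$ we have $\Cov_0(w_i,u_j)=\pi_iv_jH_{ij}$. Hence the $(i,j)$ entry of this matrix is $G_{ij}-\omega_{ij}H_{ij}+(M_H)_{ij}$, where
\[
 M_H=Z_H^*(\Id+K)Z_H-U^*KZ_H-Z_H^*KU .
\]
The off-diagonal entries therefore vanish exactly when $H=H^0+\mathcal S(M_H)$.

On the ball $\|H\|\le2\|H^0\|$, the preceding bounds give $\|M_H\|=O(\eta)\|H\|$ and $\|M_H\|_F=O(\eta)\|H\|_F$. For small $\eta$, the continuous map $H\mapsto H^0+\mathcal S(M_H)$ thus sends this ball into itself. By Brouwer's theorem it has a fixed point $H$, which satisfies $\|H-H^0\|_F=O(\eta)\|H^0\|_F$. For this $H$, the estimator $\widehat T-\sum_ix_iw_i$ has risk $\sum_ix_i^2(v_i+\|w_i\|_2^2)$. By \eqref{e:Pi},
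\[
 \Gamma(p)\le\sum_i\|w_i\|_2^2=(1+O(\eta))\sum_{i<j}\omega_{ij}H_{ij}^2=(1+O(\eta))Q(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HT}]
Assume (ii). Let $\delta$ be unbiased, and define $W$ as in the proof of Proposition~\ref{p:prior}. Then
\[
 \langle W(\varepsilon),u_i\rangle=\frac{r_i}{\pi_i}\E_p[I_iW(\varepsilon)]=-\frac{r_i}{\pi_i}\E_p[(1-I_i)W(\varepsilon)].
\]
The middle expression does not depend on the signs in the other clusters of the stratum containing $i$. The last does not depend on the signs in the cluster containing $i$. So this quantity depends on no sign in that stratum.

Take a maximizer in \eqref{e:HT}, and multiply its coordinates in each stratum by a uniform random sign, independently across strata. The resulting vector $\varepsilon$ is always a maximizer, because $G_{ij}=0$ across strata. Moreover, $\E_\varepsilon[\varepsilon_i\langle W(\varepsilon),u_i\rangle]=0$ for each $i$. The average risk of $\delta$ is therefore
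\[
 \E_\varepsilon\Big\|\sum_i\varepsilon_iu_i\Big\|_2^2+\E_\varepsilon\|W(\varepsilon)\|_2^2\ge\sup_{y\in\Theta}R(\widehat T,p;y),
\]
which proves (i).

For the converse we use a perturbation, in which we temporarily allow the radii to vanish outside a set $J$. Suppose that the maximizer in \eqref{e:HT}, restricted to $J$, is unique up to sign. Fix $i\in J$, take the maximizer $\varepsilon$ with $\varepsilon_i=1$, and put $\psi=\sum_{j\in J}\varepsilon_ju_j$. At $\pm\varepsilon$, the unbiased estimator $\widehat T-\theta(y_i-m_i)P_i\psi$ has risk
\[
 \|\psi\|_2^2-(2\theta r_i-\theta^2r_i^2)\|P_i\psi\|_2^2 .
\]
Its risk is convex in $y$, and at the other vertices the risk of $\widehat T$ is strictly below $\|\psi\|_2^2$. So if $P_i\psi\ne0$, a small $\theta>0$ strictly lowers the worst-case risk. With $\theta P_i\psi$ held fixed, both worst-case risks are continuous in the radii. The improvement thus persists when the radii outside $J$ are made small and positive. Hence (i) implies that
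\begin{equation}\label{e:const}
 \sum_{j\in J}\varepsilon_jr_jI_j/\pi_j\quad\text{is almost surely constant on }\{I_i=1\},\text{ for each }i\in J.
\end{equation}

Assume (i). If $i\ne j$ and $\Delta_{ij}\ne0$, apply \eqref{e:const} with $J=\{i,j\}$. Each of the two indicators is constant on the event that the other equals one. So either $I_i=I_j$ almost surely or $I_iI_j=0$ almost surely.

Next suppose that $i,j,l$ are distinct, with $\Delta_{ij}\ne0$, $\Delta_{jl}\ne0$, and $\Delta_{il}=0$. Then $I_j$ equals neither $I_i$ nor $I_l$, so $I_iI_j=I_jI_l=0$. On $J=\{i,j,l\}$ the only maximizers are $\pm(1,-1,1)$. By \eqref{e:const}, $I_l$ is constant on $\{I_i=1\}$. As $I_l$ is independent of $I_i$, it is constant, contradicting $\Delta_{jl}\ne0$.

It follows that ``$i=j$ or $\Delta_{ij}\ne0$'' is an equivalence relation. Take its classes as strata, and group the units of a stratum with identical indicators into clusters. This gives (ii).

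Finally, suppose that the graph is connected. For $\varepsilon'\ne\pm\varepsilon$, the risks of $\widehat T$ at $\varepsilon$ and $\varepsilon'$ are then distinct polynomials in $r$. For each $\varepsilon$, the sums $\sum_{j\in s}\varepsilon_jr_j/\pi_j$ for different samples $s$ are also distinct polynomials. Outside a null set of radii, the maximizer is therefore unique up to sign and these sums all differ. If $\widehat T$ is minimax for such radii, the perturbation gives \eqref{e:const} with $J=\{1,\dots,N\}$. Each unit then belongs to only one sample of positive probability, so (ii) holds with a single stratum.
\end{proof}

It remains to prove Propositions~\ref{p:exist} and~\ref{p:far}.

\begin{proof}[Proof of Proposition~\ref{p:exist}]
Let $0<\theta\le\tau$ and $\eta=\theta^2/4$. Set $H_{ij}=\arsinh(e\theta^{-2}\rho_{ij})$ for $i\ne j$, and $H_{ii}=0$. By \eqref{e:arsinh}, $\|H\|\le\arcsin(e/4)<1$. Draw $g\sim N(0,\Id+H)$. Given $g$, sample the units independently with probabilities
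\[
 \pi_i+\theta\sqrt{\pi_i(1-\pi_i)}\,\sin g_i .
\]
Then $\mu_i=\E[X_i\mid g]=\theta\sin g_i$. This design has inclusion probabilities $\pi$ and, by \eqref{e:sin}, correlation matrix $C$. Also $\Var(X_i\mid g)=1+O(\theta)$, with a constant depending only on $\tau$.

Up to an additive constant, any quadratic polynomial can be written $f(X)=c^{\mathsf T}X+\frac12X^{\mathsf T}MX$, with $M$ symmetric and zero on the diagonal. Normalize so that $\Var_0(f)=|c|^2+\frac12\|M\|_F^2=1$. Conditional independence gives
\[
 \E[f\mid g]=f(\mu),\qquad\Var(f\mid g)=(1+O(\theta))\Big(|c+M\mu|^2+\tfrac12\|M\|_F^2\Big).
\]
By the Poincar\'e inequality, $\E|M\mu|^2\le2\theta^2\|M\|_F^2$ and $\Var f(\mu)\le2\theta^2\,\E|c+M\mu|^2$. Since $\E\mu=0$, we conclude that $\Var_p(f)=1+O(\theta)$. The design is $\kappa$-regular once $\theta$ is small in terms of $\tau$ and $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:far}]
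For each prime power $q$ there is a generalized quadrangle of order $(q,q^2)$, and it has the following properties \citep[Chapters~1 and~3]{PT}. There are $N=(q+1)(q^3+1)$ points. Each line has $q+1$ points, each point is on $q^2+1$ lines, and two points share at most one line. The adjacency matrix $A$ of the collinearity graph has row sums $q^3+q$, and its eigenvalues on the orthogonal complement of the constants are $q-1$ and $-(q^2+1)$.

Let $S$ be a uniformly random line, and take $r_i=1$. The common inclusion probability is $\pi_1=1/(q^3+1)$, so $D_\pi=Nq^3$. The matrix $(\E_p[I_iI_j])$ equals $\pi_1(\Id+A/(q^2+1))$. Because the sample size is fixed, the covariance matrix annihilates the constants, and its largest eigenvalue is $\pi_1q(q+1)/(q^2+1)$. Therefore
\[
 \frac{\sup_yR(\widehat T,p;y)}{D_\pi}\le\frac{q+1}{q}\cdot\frac{q^3+1}{q^3+q}\le1+\frac1q .
\]

Let $Z=|S\cap S'|$. Any two points of $S\cap S'$ are collinear, so $Z(Z-1)$ is at most the number of ordered collinear pairs in $S'$. By pairwise independence,
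\[
 \E[Z(Z-1)]\le N(q^3+q)\pi_1^2\le2n .
\]
Jensen's inequality gives $\E Z\le1+\sqrt{2n}$.
\end{proof}

\end{document}
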